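# Faster and Fairer Allocation of Utilities in Multirate Multicast Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ receivers of multirate multicast sessions which share a set $\mathcal L$ of links, with utilities that need not be continuous or strictly increasing. Sarkar and Tassiulas compute a maximally fair allocation in $M+|\mathcal L|M^2$ iterations and $O(|\mathcal L|^2M^3)$ time. We give an algorithm which needs $M$ iterations and, if single-link computations take linear time as in their analysis, $O(|\mathcal L|M^2)$ time. Our main result concerns integer layer bandwidths and capacities, with one utility function per session. For these we obtain time $O(n^{2.372})$, where $n=\max(|\mathcal L|,M)$, up to a factor polylogarithmic in the largest capacity. Both algorithms meet a stronger fairness criterion, which implies that the smallest utility is as large as possible. We also show that $\Omega(M^2)$ utility evaluations are necessary on a single link, and that an exponent below that of matrix multiplication would improve the best known algorithm for detecting a simplicial vertex.

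## 1 Introduction

A multicast source can encode its signal in layers, so that each receiver takes as many layers as its path can carry. When sessions compete for links, the network must decide who gets which layers. Layers differ in size and in value, so it is natural to be fair in utility rather than in bandwidth.

Discrete layers make this difficult. A maxmin fair allocation may not exist, and finding a lexicographically optimal one is NP-hard [3]. Sarkar and Tassiulas therefore proposed *maximal fairness*, which can always be attained and which agrees with maxmin fairness whenever a maxmin fair allocation exists [1, 3].

Earlier algorithms are refinements of progressive filling [4], which has been extended to strictly increasing utilities in unicast networks [5, 6]. For multirate multicast, $M$ iterations suffice when utility equals bandwidth [2], and $|\mathcal L|M$ suffice when all layers have the same size [3]. For general utilities, the algorithm of [1] takes up to $M+|\mathcal L|M^2$ iterations and $O(|\mathcal L|^2M^3)$ time. We know of no better published bound. Later work includes a genetic algorithm for the lexicographic problem [7]. The authors of [1] ask for an algorithm of lower complexity, and suggest that receivers of one session could be allowed different utility functions.

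We improve both the complexity and the fairness guarantee of [1]. In the table, $n=\max(|\mathcal L|,M)$, and $\tilde O$ hides factors polylogarithmic in $n$ and in the largest capacity.

| | Utility functions | Time | Guarantee |
|---|---|---|---|
| [1] | one per session | $O(n^5)$ | maximally fair |
| Algorithm A | one per receiver | $O(n^3)$ | strongly maximally fair |
| Algorithm B | one per session, integer bandwidths | $\tilde O(n^{2.372})$ | strongly maximally fair |

The first two rows assume that the control parameter of one link can be computed in linear time. Algorithm B only evaluates the utility functions. A strongly maximally fair allocation is maximally fair and also maximizes the smallest utility, which the output of [1] need not do.

Algorithm A is simple. It rounds the common utility level up, where [1] rounds it down. This is the difference between the apportionment methods of Adams and Jefferson [8]. The rule of serving the poorest user first is also familiar from multi-resource allocation [9].

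Algorithm B is the main contribution. Each decision to refuse a layer depends on an exact link load, and hence on all earlier decisions. We show that only $\tilde O(M)$ layers are ever candidates for refusal, and that each candidate is identified early enough for the loads to be computed in batches. Two tools are borrowed. Link loads are tracked approximately by the threshold counters of distributed monitoring [10]. Matrix products are scheduled on dyadic blocks, as in dynamic algorithms with lookahead [11, 12, 13].

Section 2 gives the assumptions on utilities, and Section 3 the model and the fairness notions. Section 4 presents the algorithms and states the theorems. Section 5 contains the proofs, and Section 6 discusses what remains open.

## 2 Utility Functions

Receiver $s$ has a utility function $u_s:[0,\infty)\to[0,\infty)$ which is nondecreasing, right continuous and unbounded. Its range is $A_s$. The bandwidth needed to reach utility $x$ is $\Upsilon_s(x)=\min\{y\ge 0:u_s(y)\ge x\}$. Thus

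$$\Upsilon_s(x)\le y\iff x\le u_s(y).\tag{1}$$

It follows from (1) that $\Upsilon_s$ is nondecreasing and left continuous, and that it tends to infinity. Also, $u_s(\Upsilon_s(x))=x$ for $x\in A_s$, and $\Upsilon_s(u_s(y))=y$ whenever $y$ is a value of $\Upsilon_s$.

These assumptions cover the utility functions of [1], which are nondecreasing and unbounded. Indeed, suppose that $u(y)<v=u(y+)$. If $v$ is not in the range of $u$, then the range has no least element above $v$. If it is, then no least bandwidth attains $v$. Assumptions (3) and (4) of [1] exclude these two cases.

We call a network *layered* if

- the receivers of each session $i$ share one utility function $u_i$, as in [1];
- $u_i(y)=u_i(\lfloor y\rfloor)$ for all $y$;
- all capacities are integers.

Layers may have arbitrary integer sizes and arbitrary utilities. We write $C\ge1$ for an upper bound on the capacities.

An *evaluation* returns a value of $u_s$ or $\Upsilon_s$, or a right limit of $\Upsilon_s$. Evaluations, comparisons and arithmetic operations have unit cost.

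## 3 Network Model

We use the model of [1]. There are $N$ sessions, each routed on a fixed tree, and $M\ge N$ receivers (virtual sessions). Receiver $s$ belongs to session $\chi(s)$ and has a nonempty path $L_s$. Let $n(l)\neq\emptyset$ be the set of sessions using link $l$, and let $m(i,l)$ be the set of receivers of session $i$ whose paths contain $l$. For a bandwidth vector $b$, put

$$\lambda_{il}=\max_{s\in m(i,l)}b_s,\qquad F_l(b)=\sum_{i\in n(l)}\lambda_{il}.$$

The vector $b$ *fits* if the load $F_l(b)$ is at most the capacity $C_l$ on every link.

Each receiver has a minimum utility $\mu_s\in A_s$, and we write $\beta_s=\Upsilon_s(\mu_s)$. We assume that $\beta$ fits. A utility vector $r$ is *feasible* if $r_s\in A_s$ and $r_s\ge\mu_s$ for all $s$, and $(\Upsilon_s(r_s))_s$ fits. As in [1], maximum utilities are modelled by private links, which are counted in $\mathcal L$.

A vector $r'\ne r$ is *fairer* than $r$ if for every $j$ with $r'_j<r_j$ there is an $s$ with $r_s<r'_s\le r'_j$. A feasible vector is

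- *maximally fair* if no feasible vector is fairer;
- *maxmin fair* if it is fairer than every other feasible vector;
- *lexicographically optimal* if its components, sorted increasingly, form the lexicographically largest such list among feasible vectors.

Maximal fairness can leave a receiver with nothing when this is avoidable.

*Example 3.1:* Two unicast sessions share a link of capacity 3, with $u_1(y)=10\lfloor y/2\rfloor$ and $u_2(y)=\lfloor y\rfloor$. The allocation $(0,3)$ is maximally fair, and the algorithm of [1] returns it. Yet $(10,1)$ is feasible.

We therefore ask for more. Given a feasible $r$, call a feasible $r'$ a *witness for receiver $s$* if

$$r'_s>r_s,\quad\text{and for every } j,\quad r'_j\ge r_j\ \text{ or }\ r'_j>r_s.\tag{2}$$

The vector $r$ is **strongly maximally fair** if no receiver has a witness. In words, a receiver can gain only if some other receiver is pushed down to the first receiver's *present* utility or below. The idea resembles equitability up to one item in fair division [14]. In Example 3.1, only $(10,1)$ has this property.

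Every lexicographically optimal vector is strongly maximally fair. Indeed, (2) gives $\{j:r'_j\le x\}\subseteq\{j:r_j\le x\}$ for all $x\le r_s$, with strict inclusion at $x=r_s$. So a witness is lexicographically larger than $r$.

## 4 Algorithms for Computation of Fair Utility Allocations

### 4.1 General Utility Functions

For a set $P$ of receivers, let $b[P,\theta]$ be obtained from $b$ by replacing $b_s$ with $\max(b_s,\Upsilon_s(\theta))$ for each $s\in P$. The set of unsaturated receivers is denoted by $S$.

**Algorithm A.** Start with $b=\beta$ and $S=\{1,\dots,M\}$. Iteration $k$ is as follows.

1. For each link compute the control parameter $\eta_l=\sup\{\theta\ge0:F_l(b[S,\theta])\le C_l\}$. Put $\theta_k=\min_l\eta_l$, and replace $b$ by $b[S,\theta_k]$.
2. Call a set $P$ *extendable* if $b[P,\theta]$ fits for some $\theta>\theta_k$. Start with $P=\emptyset$ and scan $S$ in any order. Add $s$ to $P$ if $P\cup\{s\}$ is extendable. Otherwise declare $s$ saturated.
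3. Put $S=P$. If $S$ is empty, output $r_s=u_s(b_s)$ for all $s$.

We call the computation of one $\eta_l$ a *link computation*. It is the rounded-up counterpart of the computation of $\alpha_l$ in [1]. Following [1], we charge $O(\kappa M)$ for it, where $\kappa\geq 1$ depends on the utility functions.

### 4.2 Layered Networks

Redefine $u_i(y)=\infty$ for $y\ge C+1$. This affects no feasible allocation. A *rung* of session $i$ is an integer $y\in[0,C+1]$ with $y=0$ or $u_i(y)>u_i(y-1)$. Each $\beta_s$ is a rung.

A *step* of session $i$ is a pair $(y,y^+)$ of consecutive rungs. Its *key* is $(u_i(y),i)$. Keys are compared lexicographically, and distinct steps have distinct keys. For real $v\in[0,C+1)$, the step *across* $v$ is the one with $y\le v<y^+$. Binary search finds it with $O(\log(C+1))$ evaluations.

**The layer process.** Start with $b=\beta$ and no receiver saturated. Take all steps in increasing order of key. At a step $(y,y^+)$ of session $i$, the *movers* are the unsaturated receivers of session $i$ with $b_s=y$. A link $l$ carrying a mover *refuses* the step if

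$$y^++\sum_{j\in n(l)\setminus\{i\}}\lambda_{jl}>C_l .$$

Movers with a refusing link on their path become saturated. The other movers get $b_s=y^+$.

There may be about $NC$ steps. Algorithm B finds the outcome of this process while visiting few of them. It uses the following notions.

*Current rungs.* Let $g_i$ be the lower rung of the first unprocessed step of session $i$, or $C+1$ if there is none. Just before a step $e$, this is the least integer $y\geq0$ for which $(u_i(y),i)$ is at least the key of $e$. So the vector $g(e)=(g_1,\dots,g_N)$ at that moment depends only on $e$, and can be computed in advance by $N$ binary searches.

*Status.* For $i\in n(l)$, let $\beta_{il}=\max_{s\in m(i,l)}\beta_s$. The pair $(i,l)$ is *waiting* if $g_i<\beta_{il}$, *dead* if all of $m(i,l)$ is saturated, and *live* otherwise. Put $a_{li}=1$ for live pairs and $a_{li}=0$ in all other cases. Let $c_l$ be the sum of $\lambda_{il}$ over the waiting and dead pairs at $l$. A *release step* is a step whose upper rung is $\beta_s$ for some receiver $s$ of its session.

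*Phases.* The history of each link is divided into phases. When a phase of $l$ opens, let $\lambda^0_{il}$ be the current values of $\lambda_{il}$, and put

$$\sigma=C_l+\tfrac12-F_l(b),\qquad \delta=\frac{\sigma}{4|n(l)|}.$$

Let $\gamma$ be the power of two, possibly fractional, in $(\sigma/8,\sigma/4]$. Each $i\in n(l)$ receives a *mark* $z_{il}=\lambda^0_{il}$ and a *threshold* $t_{il}$, which is the least multiple of $\gamma$ that is at least $\lambda^0_{il}+\sigma/4$. After each step of session $i$, the following *phase rule* applies.

> If $\lambda_{il}>z_{il}+\delta$, reset $z_{il}$ to $\lambda_{il}$. Then, if $\lambda_{il}>t_{il}$ or $\sum_{j\in n(l)}(z_{jl}-\lambda^0_{jl})>\sigma/4$, close the phase and open a new one.

If $(i,l)$ is not dead when the phase opens, its *test step* is the step of session $i$ across $t_{il}$. Its *alarm step* is the step across $z_{il}+\delta$. The test step is fixed throughout the phase, while the alarm step moves with the mark.

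*The product structure.* This holds an integer matrix $B$, initially zero, and a pool of vectors with distinct keys. It has three operations.

- *Announce* adds a vector and its key to the pool.
- *Update* replaces $B$ by $B+vw^{\mathsf T}$.
- *Extract* removes the vector $x$ of least key and returns $(B-B')x$, where $B'$ is the value that $B$ had when $x$ was announced.

In our application $B$ has a row for each phase of each link, and a column for each session.

**Algorithm B.** Keep a priority queue of steps. Whenever a phase of $l$ opens, do the following in order. Queue its test and alarm steps. Announce $g(e)$, with the key of $e$, for each of its test steps $e$ not announced before. Then write $(a_{li})_i$ into the row of this phase by one update.

1. Compute the initial statuses and the $c_l$. Queue the release steps, and open a phase on every link.
2. If the queue is empty, stop. Otherwise remove all entries for the step $e=(y,y^+)$ of least key. Let $i$ be its session.
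3. If $e$ has been announced, extract. For each live pair $(i,l)$ whose current test step is $e$, take $F_l(b)$ to be $c_l$ plus the returned entry for the current phase of $l$. Declare that $l$ refuses if $F_l(b)+y^+-y>C_l$. Saturate every mover with such a link on its path, and record $r_s=u_i(y)$ for it.
4. If $e$ has been announced or is a release step, recompute the statuses of the pairs $(i,l)$ and adjust the $c_l$. By one update, add the change in each $a_{li}$ to column $i$ of the row of the current phase of $l$.
5. For each pair $(i,l)$ which is still live and whose current test or alarm step is $e$, apply the phase rule with $\lambda_{il}=y^+$. If the mark was reset and the phase stays open, queue the new alarm step. Return to 2.

The algorithm stores $\lambda_{il}$ only for pairs that are not live. Bandwidths of unsaturated receivers are not stored.

### 4.3 Guarantees

**Theorem 1 (Linear Termination).** *Under the assumptions of Section 2, with a separate utility function for each receiver, Algorithm A stops after at most $M$ iterations. Each iteration uses $|\mathcal L|$ link computations and $O(|\mathcal L|M)$ other operations. The total time is $O(\kappa|\mathcal L|M^2)$.*

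Let $\tau\in[2,3]$ be such that two $k\times k$ integer matrices can be multiplied with $O(k^\tau)$ arithmetic operations. Any $\tau\le3$ above the matrix multiplication exponent $\omega$ will do. In particular, we may take $\tau=2.372$ [15]. A recent preprint gives $\omega\le9/4$ [16].

**Theorem 2 (Subcubic Running Time).** *In a layered network, Algorithm B computes the outcome of the layer process deterministically in time*

$$\tilde O\!\left(\frac{|\mathcal L|\,M^2}{\min(|\mathcal L|,M)^{3-\tau}}\right).$$

*This is $\tilde O(n^\tau)$ for $n=\max(|\mathcal L|,M)$. The algorithm uses no link computations, and $\tilde O(M^2+|\mathcal L|M)$ evaluations.*

Call two receivers *rivals* if they belong to different sessions and their paths share a link.

**Theorem 3 (Strong Maximal Fairness).** *The output $r$ of Algorithm A is strongly maximally fair, and so is that of Algorithm B in a layered network. Consequently:*

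1. *$r$ is maximally fair, and it is maxmin fair if a maxmin fair allocation exists;*
2. *$\min_s r_s$ is the largest possible among feasible allocations;*
3. *$r$ is the unique lexicographically optimal allocation, unless there are rivals $s,j$ with $r_s\in A_j$ and $r_s<r_j$.*

Parts 2 and 3 show that the hardness of the lexicographic problem comes from ties. Suppose that rivals have no positive utility value in common, and that some feasible allocation is positive in every component. Then the output is exactly the lexicographic optimum.

A vertex of a graph is *simplicial* if its neighbours form a clique. The best bound we know for detecting one is matrix multiplication time [17]. This is one of the base problems used by Kratsch and Spinrad to give evidence of hardness [18]; see also [19].

**Theorem 4 (Lower Bounds).** *Consider layered unicast networks in which utility is the number of layers, minimum utilities are zero, and capacities are polynomial in $M$.*

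1. *Suppose an algorithm accesses the utility functions only through evaluations and link computations, and finds a maximally fair allocation with probability at least $2/3$. Charge $1$ for an evaluation and $M$ for a link computation. Then its worst-case cost on a single link is $\Omega(M^2)$.*
2. *Deciding whether an $n$-vertex graph has a simplicial vertex reduces in $O(n^2)$ time to finding any maximally fair allocation in a network with $2n$ links and $3n$ sessions.*

By part 1, $\Omega(M)$ iterations of the kind used in Algorithm A are necessary, and Theorem 2 is optimal up to logarithmic factors for a bounded number of links. By part 2, the exponent $\omega$ is optimal if simplicial vertex detection requires time $n^{\omega-o(1)}$.

## 5 Proof of Theorems 1 to 4

### 5.1 Proof of the Linear Termination Theorem

The first lemma shows that every iteration of Algorithm A makes progress. We will also use it in the proof of fairness.

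**Lemma 1.** *In Algorithm A, the vector $b$ always fits, and $\theta_1<\theta_2<\cdots$. Iteration $k$ saturates at least one receiver. A receiver saturated in iteration $k$ has $r_s=\theta_k$.*

**Proof of Lemma 1:** Suppose $b$ fits at the start of iteration $k$. The function $\theta\mapsto F_l(b[S,\theta])$ is nondecreasing and left continuous, and equals $F_l(b)$ at $0$. It is unbounded if $l$ carries a receiver of $S$. Hence $\theta_k$ is finite, $b[S,\theta_k]$ fits, and $b[S,\theta]$ does not fit for any $\theta>\theta_k$.

So $S$ is not extendable in step 2, whereas $P$ always is. Therefore some receiver is saturated. If the final set $P$ is nonempty, its extendability gives $\theta_{k+1}>\theta_k$.

After step 1, every $s\in S$ has $u_s(b_s)\ge\theta_k$. If this is strict, then (1) gives $\Upsilon_s(\theta)\le b_s$ for all $\theta$ slightly above $\theta_k$. Adding $s$ to $P$ then preserves extendability, and $s$ is not saturated. □

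**Proof of Theorem 1:** Lemma 1 bounds the number of iterations. It remains to implement step 2.

For $s\in S$, let $\hat b_s=\max(b_s,\Upsilon_s(\theta_k+))$. As $\theta\downarrow\theta_k$, the quantity $\max(b_s,\Upsilon_s(\theta))$ decreases to $\hat b_s$. By (1), it eventually equals $\hat b_s$ if $u_s(\hat b_s)>\theta_k$, and it always exceeds $\hat b_s$ otherwise.

Represent $s\in P$ by the pair $(\hat b_s,0)$ in the first case and by $(\hat b_s,1)$ in the second. Represent $s\notin P$ by $(b_s,0)$. Form link loads from these pairs, using lexicographic maxima and componentwise sums. Then $P$ is extendable exactly when every link has load lexicographically at most $(C_l,0)$.

The maxima and sums can be initialized in $O(|\mathcal L|M)$ time. Testing or adding one receiver $s$ takes $O(|L_s|)$ time. □

### 5.2 Proof of the Subcubic Running Time Theorem

We first show that the link loads in the layer process are linear in the current rungs, with coefficients that seldom change.

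**Lemma 2.** *In the layer process, $b$ always fits, and every receiver is eventually saturated. Moreover:*

1. *$\lambda_{il}=g_i$ for a live pair, and $\lambda_{il}$ changes only in a step of session $i$ before and after which the pair is live. In particular,*
$$F_l(b)=c_l+\sum_i a_{li}g_i.\tag{3}$$
2. *The status of $(i,l)$ changes only at a release step of session $i$, or at a step which saturates one of its receivers.*
3. *A link $l$ refuses a step $(y,y^+)$ of session $i$ exactly when $(i,l)$ is live and $F_l(b)+y^+-y>C_l$.*

**Proof of Lemma 2:** A link carrying a successful mover has not refused. Its new load is $\max(\lambda_{il},y^+)+\sum_{j\ne i}\lambda_{jl}\le C_l$, so $b$ continues to fit.

By induction over the steps, an unsaturated receiver of session $i$ has $b_s=\max(\beta_s,g_i)$, and a saturated one has $b_s\le g_i$. At the last step of the session we have $y^+=C+1$. All its remaining receivers are then movers, and all are refused.

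The formulas for $b_s$ give $\lambda_{il}=\beta_{il}$ for a waiting pair and $\lambda_{il}=g_i$ for a live pair. A waiting pair becomes live at the step with $y^+=\beta_{il}$. A live pair becomes dead when all its movers are saturated. Neither transition changes $\lambda_{il}$, and a dead pair never changes again. This proves parts 1 and 2.

A dead pair has no mover. A waiting pair has $y^+\le\lambda_{il}$, so its link does not refuse. A live pair has a mover and has $\lambda_{il}=y$. Part 3 follows. □

The next lemma is the heart of the argument. Its second part says that every refusal is foreseen when the phase opens. Its third part says that all links together foresee only $\tilde O(M)$ different steps. The rounding of thresholds to multiples of $\gamma$ serves this purpose. Put $H=1+\lfloor\log_{4/3}(2C+1)\rfloor$.

**Lemma 3.** *Test and alarm steps exist, and are unprocessed when they are named. Moreover:*

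1. *Each link $l$ has at most $H$ phases, and each phase has at most $|n(l)|$ resets.*
2. *If $l$ refuses a step of session $i$, then this is the test step of $(i,l)$ in the current phase.*
3. *There are $O(MH)$ distinct test steps over all links and phases.*

**Proof of Lemma 3:** Since $b$ fits, $\frac12\le\sigma\le C+\frac12$. Let $F^0_l$ be the load when the phase opens. While the phase stays open, the phase rule ensures that between steps

$$z_{il}\le\lambda_{il}\le t_{il}<\lambda^0_{il}+\frac\sigma2,\qquad F_l(b)\le F^0_l+\frac\sigma4+|n(l)|\delta=F^0_l+\frac\sigma2.\tag{4}$$

Thus $t_{il}$ and $z_{il}+\delta$ are less than $\lambda^0_{il}+\sigma\le C+\frac12$, and the steps across them exist. When such a step is named, the pair is not dead, so $g_i\le\lambda_{il}\le\min(t_{il},z_{il}+\delta)$. The step is therefore unprocessed.

*Part 1.* When a phase closes, the load has grown by more than $\sigma/4$. The next value of $\sigma$ is thus less than $3\sigma/4$, which bounds the number of phases. Each reset increases $\sum_j(z_{jl}-\lambda^0_{jl})$ by more than $\delta$. So the phase closes at the latest with reset number $|n(l)|$.

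*Part 2.* Suppose $l$ refuses $(y,y^+)$. By Lemma 2, the pair $(i,l)$ is live, and so $\lambda^0_{il}\le y=\lambda_{il}\le t_{il}$. If also $y^+\le t_{il}$, then (4) gives

$$F_l(b)+y^+-y<F_l^0+\sigma=C_l+\tfrac12 .$$

The left side is an integer, so it is at most $C_l$. This contradicts the refusal. Hence $y\le t_{il}<y^+$.

*Part 3.* Let $b^*$ be the final bandwidth vector, and fix a phase of $l$ and a session $i\in n(l)$. The final value of $\lambda_{il}$ equals $b^*_s$ for some receiver $s$ of session $i$. No bandwidth ever decreases and $b^*$ fits, so $b^*_s\in[\lambda^0_{il},\lambda^0_{il}+\sigma]$. The threshold lies in the same interval. Therefore

$$|t_{il}-b^*_s|\le\sigma<8\gamma .$$

Given $s$ and $\gamma$, there are at most 16 multiples of $\gamma$ with this property. There are $M$ choices of $s$, and $O(H)$ powers of two $\gamma$ between $1/16$ and $C$. Finally, $s$ and the threshold determine the test step. □

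We next implement the product structure. Future operations are unknown, but the keys tell us which vectors can be extracted soon.

**Lemma 4.** *Let $E\ge2$ be given, and let $B$ have $d\le E$ rows and at most $E$ columns. Any sequence of at most $E$ operations can be served online in total time $O(E^2d^{\tau-2}\log E)$.*

**Proof of Lemma 4:** We may take $E$ to be a power of two, and pad $B$ to $E$ columns. Number the operations $1,\dots,E$. A *block* is an interval $J=\{(h-1)k+1,\dots,hk\}$, where $k$ is a power of two. Let $B_J$ be the sum of the updates made in $J$.

When a block $J$ of length $k$ ends, compute and store $B_Jx$ for the following vectors $x$:

(a) those announced during the $k$ operations immediately before $J$;

(b) the $k$ vectors of least key now in the pool, or all of them if there are fewer.

Suppose $x$ is announced in operation $p$ and extracted in operation $q$. The interval $I=\{p+1,\dots,q-1\}$ is the disjoint union of its maximal blocks, of which there are $O(\log E)$. The required answer is the sum of $B_Jx$ over these blocks.

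Each of these products has been stored. Let $J$ be a maximal block of $I$, of length $k$. Its sibling in the dyadic tree is adjacent to it, has length $k$, and is not contained in $I$. If the sibling precedes $J$, it contains $p$, and $x$ falls under (a). Otherwise it contains $q$. In that case, every vector which is in the pool at the end of $J$ and has a smaller key than $x$ is extracted before $x$. There are fewer than $k$ operations in which this can happen, so $x$ falls under (b).

It remains to bound the cost. Cutting into square pieces shows that a product with dimensions $d_1,d_2,d_3$ costs $O(d_1d_2d_3\min(d_1,d_2,d_3)^{\tau-3})$. Write $B_J=VW^{\mathsf T}$, where $V$ is $d\times k$ and $W$ is $E\times k$. Let $X$ be the $E\times 2k$ matrix of the selected vectors, padded with zeros.

- If $k\le d$, compute $V(W^{\mathsf T}X)$, at cost $O(Ek^{\tau-1})$.
- If $k>d$, compute $(VW^{\mathsf T})X$, at cost $O(Ekd^{\tau-2})$.

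In both cases the cost is $O(Ekd^{\tau-2})$, which also covers the selection of the vectors. There are $E/k$ blocks of each length $k$, and $O(\log E)$ lengths. The extractions add $O(Ed\log E)$. □

**Proof of Theorem 2:** We show by induction over the steps that Algorithm B has the same saturated receivers, statuses, values $c_l$, marks and phases as the layer process.

By Lemma 3(2), refusals occur only at current test steps. By Lemma 2(2), statuses change only at test or release steps. By Lemma 2(1), $\lambda_{il}$ changes only by passing from $y$ to $y^+$ while the pair remains live. So the phase rule acts only at the current test or alarm step of a pair that remains live. Such a step has $y\ge\lambda^0_{il}\ge\beta_{il}$, so the pair was also live before it, and step 5 uses the correct value of $\lambda_{il}$. All these steps are queued before they occur. At every other step nothing that the algorithm stores changes.

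We must also check the loads used in step 3. Announced steps are queued and are processed in key order, so the extracted vector is $g(e)$. Consider a current phase of $l$ which has $e$ as a test step. The vector $g(e)$ was announced before the row of this phase was first written, so that row of $B'$ is zero. The same row of $B$ is the current vector $(a_{li})_i$. The returned entry is therefore $\sum_i a_{li}g_i(e)$. By (3) and Lemma 2(3), the algorithm finds exactly the refusing links. This completes the induction.

Now consider the work outside the product structure.

- There are at most $|\mathcal L|H$ phases. Each is opened in $\tilde O(M)$ time and has $O(M)$ queue entries, each costing $\tilde O(1)$.
- There are $O(MH)$ announced or release steps. For each, computing $g(e)$ takes $\tilde O(M)$ time. Steps 3 and 4 take $\tilde O(|\mathcal L|+M)$ time, by traversing the tree of the session.

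The total is $\tilde O(M^2+|\mathcal L|M)$, and this includes all evaluations.

For the product structure, put $D=\min(|\mathcal L|,M)$. Split the links into $\lceil|\mathcal L|/D\rceil$ groups of at most $D$ links, and keep the rows of each group in a separate copy of the structure. Each copy has $d=DH$ rows. It receives all announcements, extractions and column updates, and at most $DH$ row updates. By Lemma 3(3), we may take $E=O(MH)$. Lemma 4 gives a total cost of

$$\tilde O\!\left(\frac{|\mathcal L|}{D}\,M^2D^{\tau-2}\right)=\tilde O\!\left(|\mathcal L|M^2D^{\tau-3}\right).$$

Since $\tau\ge2$, we have $|\mathcal L|M^2D^{\tau-3}\ge\max(M^2,|\mathcal L|M)$, so this bound covers the other work too. □

### 5.3 Proof of the Strong Maximal Fairness Theorem

We first show that a witness would contradict the decision which saturated its receiver.

**Lemma 5.** *Algorithm A and the layer process both produce feasible, strongly maximally fair allocations.*

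**Proof of Lemma 5:** In both procedures the final vector $b^*$ fits and is at least $\beta$. Each $b_j^*$ is a value of $\Upsilon_j$, so $\Upsilon_j(r_j)=b^*_j$. Thus $r$ is feasible.

Suppose $r'$ is a witness for $s$. Put $\theta=r_s$ and $b'_j=\Upsilon_j(r'_j)$. Let $b$ be the bandwidth vector when the decision to saturate $s$ is made. We claim that $b'\ge b$.

If $r'_j\ge r_j$, then $b'_j\ge b^*_j\ge b_j$. Otherwise $r'_j>\theta$, by (2). In Algorithm A, Lemma 1 gives $b_j\le\max(\beta_j,\Upsilon_j(\theta))\le b'_j$. In the layer process, $b_j$ is either $\beta_j$ or the upper rung of a step whose lower rung has utility at most $\theta$. In the latter case, any utility above $\theta$ needs bandwidth at least $b_j$. The claim follows.

In the layer process, $s$ was saturated at a step $(y,y^+)$ with $u_s(y)=\theta$. Hence $b'_s\ge y^+$. Together with $b'\ge b$, this overloads the refusing link, a contradiction.

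In Algorithm A, let $P$ be the set built when $s$ is scanned and saturated. Each $j\in P$ survives this iteration, so $r_j>\theta$ by Lemma 1. Then (2) gives $r'_j>\theta$. Therefore $\theta'=\min_{j\in P\cup\{s\}}r'_j$ exceeds $\theta$, and $b'\ge b[P\cup\{s\},\theta']$. So $P\cup\{s\}$ is extendable, again a contradiction. □

**Proof of Theorem 3:** By Lemma 5 and Theorem 2, $r$ is strongly maximally fair.

*Part 1.* Suppose a feasible $r'$ is fairer than $r$. Then some receiver gains under $r'$. Among those who gain, choose $s$ with $r'_s$ least. By the definition of "fairer", every $j$ with $r'_j<r_j$ has $r'_j\ge r'_s>r_s$. So $r'$ is a witness for $s$, a contradiction. A maxmin fair allocation is fairer than every other feasible one, so if it exists it equals $r$.

*Part 2.* An allocation with a larger minimum would be a witness for a receiver of least utility.

*Part 3.* Assume there are no rivals $s,j$ with $r_s\in A_j$ and $r_s<r_j$. Let $r'\ne r$ be feasible, and put

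$$\theta=\min\{\min(r_j,r'_j):r_j\ne r'_j\}.$$

Suppose some $s$ has $r_s=\theta<r'_s$. Define $r''_s=r'_s$, $r''_j=\min(r_j,r'_j)$ for the rivals $j$ of $s$, and $r''_j=r_j$ for all other receivers.

On links outside $L_s$, the load under $r''$ is at most that under $r$. On a link of $L_s$, session $\chi(s)$ uses at most the larger of its bandwidths under $r$ and $r'$. Every other session uses at most the smaller of its two bandwidths. So the load is at most the larger of the loads under $r$ and $r'$, and $r''$ is feasible.

Since $r''$ is not a witness for $s$, some rival $j$ has $r'_j<r_j$ and $r'_j\le\theta$. The choice of $\theta$ forces $r'_j=\theta$. Then $r_s\in A_j$ and $r_s<r_j$, contrary to assumption.

Hence every receiver with $r_j\neq r'_j$ has $r_j>\theta$, and at least one of them has $r'_j=\theta$. The two vectors have the same components below $\theta$, and $r'$ has more components equal to $\theta$. So $r'$ is lexicographically smaller than $r$. □

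### 5.4 Proof of the Lower Bounds

One construction gives both parts. Write $[n]=\{1,\dots,n\}$. We are given sets $X_1,\dots,X_p\subseteq[n]$, sets $Z_1,\dots,Z_n\subseteq[n]$, sets $I_1,\dots,I_n\subseteq[p]$, and an integer $0\le q<n$. Call $z\in[n]$ *good* if $|X_x\cap Z_z|\le q$ for all $x\in I_z$.

The network consists of $p$ stages in series. Stage $x$ has a *main link* and a parallel *bypass*. Every session crosses every stage, and uses the bypass unless stated otherwise below.

Put $K=4n^2+1$ and $\Gamma=2n^2$. The first $h$ layers of session $s$ together have bandwidth $h+Kw_s(h)$, up to a *top level*. Here $w_s(0)=0$, and we call $w_s(h)$ the *weight*. There are three kinds of session.

- For $y\in[n]$, a *data session* uses main link $x$ when $y\in X_x$. Its top level is $2n$. At levels $2z-1$ and $2z$, its weight is $2z$ if $y\in Z_z$, and $2z-1$ otherwise.
- For $y\in[n]$, a *filler* uses main link $x$ when $y\notin X_x$. Its top level is $2n$. At levels $2z-1$ and $2z$, its weight is $2z-1$.
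- For $z\in[n]$, *probe* $z$ uses main link $x$ when $x\in I_z$. Its top level is $2z$. Its weight is $0$ below the top, and $\Gamma-n(2z-1)-q\ge1$ at the top.

Weights are nondecreasing in the level. Main links have capacity $C_0=K\Gamma+K-1$, and bypasses have capacity $3nC_0$. Every layer above a top level has bandwidth $3nC_0+1$, so it is never allocated. Bypasses impose no other constraint.

A main link carries at most $2n$ sessions, whose levels sum to at most $K-1$. Its capacity condition therefore says exactly that the weights on it sum to at most $\Gamma$.

**Lemma 6.** *In any maximally fair allocation, some probe is at its top level if and only if some $z$ is good.*

**Proof of Lemma 6:** Call data sessions and fillers *background* sessions. When all of them are at level $2z-1$ or $2z$, their total weight on main link $x$ is $n(2z-1)+|X_x\cap Z_z|\le\Gamma$. If $x\in I_z$, adding the top weight of probe $z$ gives

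$$\Gamma+|X_x\cap Z_z|-q.\tag{5}$$

Let $\bar r$ put every background session at level $2n$ and every probe $z$ at level $2z-1$. This vector is feasible. Let $r$ be maximally fair.

Suppose no probe is at its top. Then $r\le\bar r$, and hence $r=\bar r$, since otherwise $\bar r$ would be fairer. If $z$ were good, we could raise probe $z$ to $2z$ and put all background sessions at $2z$. By (5) this is feasible, and it is fairer than $\bar r$. So no $z$ is good.

Conversely, let $z$ be the least index of a probe at its top. Suppose a background session has level below $2z-1$. Raise it by one level, and lower by one level every probe which is at its top. The result is at most $\bar r$, so it is feasible. It is fairer than $r$, because every lowered probe ends at level $2z-1$ or higher, and the raised session ends at level $2z-1$ or lower. This is impossible. Thus all background sessions have level at least $2z-1$, and feasibility together with (5) shows that $z$ is good. □

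**Proof of Theorem 4:** For part 2, take a graph on $[n]$, and put $p=n$ and $q=0$. Let $I_z=Z_z$ be the neighbourhood of $z$. Let $X_x$ be the set of vertices other than $x$ which are not adjacent to $x$. Then $z$ is good exactly when it is simplicial. The network has $2n$ links and $3n$ sessions, and can be written down in $O(n^2)$ time. Lemma 6 completes the reduction.

For part 1, take $p=1$, $X_1=[n]$, $I_z=\{1\}$ and $q=n-1$. The fillers and the bypass play no role and can be deleted. This leaves $M=2n$ sessions on one link. Regard the statements "$y\in Z_z$" as $n^2$ bits. In the *base instance* all bits are true, and no $z$ is good. Flipping any one bit makes some $z$ good. By Lemma 6, any maximally fair allocation distinguishes these two cases.

The bandwidth of a data session at a given level depends on at most one bit. Its bandwidths at levels $2z-1$ and $2z$ always lie in $(K(2z-1),K(2z+1))$, and these intervals are disjoint for different $z$. Hence each evaluation depends on at most one bit. The answer to a link computation is fixed by the loads at two consecutive levels. So at most $2n=M$ single flips can change it.

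Let the algorithm have cost at most $T$. Fix its random choices and run it on the base instance. At most $T$ single flips change any answer it receives, and every other flip leaves its output unchanged. Therefore flipping a uniformly random bit changes the output with probability at most $T/n^2$.

Correctness requires the event "some probe is at its top" to have probability at most $1/3$ before the flip, and at least $2/3$ after it. Hence $T\ge n^2/3=M^2/12$. □

## 6 Conclusion and Discussion

A strongly maximally fair allocation can be found in $M$ iterations for general utility functions, and in subcubic time for layered networks. The number of iterations is optimal up to a constant factor. The exponent for layered networks is optimal only under the stated hypothesis on simplicial vertices.

Theorem 2 needs integer bandwidths and one utility function per session, and its running time depends on $\log C$. We do not know a subcubic algorithm without these restrictions. Algorithm B is also centralized, and its advantage over Algorithm A in the exponent comes from fast matrix multiplication. Finally, Theorem 3 reduces lexicographic optimization to the handling of ties between rivals. It would be useful to identify networks in which these ties can be resolved efficiently.

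## References

[1] S. Sarkar and L. Tassiulas. Fair allocation of utilities in multirate multicast networks. Manuscript; journal version in *IEEE Transactions on Automatic Control* 47(6), 2002.

[2] S. Sarkar and L. Tassiulas. Distributed algorithms for computation of fair rates in multirate multicast trees. *IEEE INFOCOM*, 2000.

[3] S. Sarkar and L. Tassiulas. Fair allocation of discrete bandwidth layers in multicast networks. *IEEE INFOCOM*, 2000.

[4] D. Bertsekas and R. Gallager. *Data Networks*. Prentice-Hall, 1987.

[5] Z. Cao and E. Zegura. Utility max-min: an application-oriented bandwidth allocation scheme. *IEEE INFOCOM*, 1999.

[6] T. Harks, M. Hoefer, K. Schewior and A. Skopalik. Routing games with progressive filling. arXiv:1308.3161, 2013.

[7] C. Y. Lee, Y. P. Moon and Y. J. Cho. A lexicographically fair allocation of discrete bandwidth for multirate multicast traffics. *Computers & Operations Research* 31, 2004.

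[8] M. Balinski and H. P. Young. *Fair Representation*. Yale University Press, 1982.

[9] A. Ghodsi, M. Zaharia, B. Hindman, A. Konwinski, S. Shenker and I. Stoica. Dominant resource fairness: fair allocation of multiple resource types. *NSDI*, 2011.

[10] G. Cormode, S. Muthukrishnan and K. Yi. Algorithms for distributed functional monitoring. *ACM Transactions on Algorithms* 7(2), 2011.

[11] P. Sankowski and M. Mucha. Fast dynamic transitive closure with lookahead. *Algorithmica* 56, 2010.

[12] J. van den Brand, D. Nanongkai and T. Saranurak. Dynamic matrix inverse: improved algorithms and matching conditional lower bounds. *FOCS*, 2019.

[13] J. van den Brand, S. Forster, Y. Nazari and A. Polak. On dynamic graph algorithms with predictions. arXiv:2307.09961, 2023.

[14] R. Freeman, S. Sikdar, R. Vaish and L. Xia. Equitable allocations of indivisible goods. *IJCAI*, 2019.

[15] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou. More asymmetry yields faster matrix multiplication. *SODA*, 2025.

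[16] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[17] T. Kloks, D. Kratsch and H. Müller. Finding and counting small induced subgraphs efficiently. *Information Processing Letters* 74, 2000.

[18] D. Kratsch and J. Spinrad. Between $O(nm)$ and $O(n^\alpha)$. *SIAM Journal on Computing* 36(2), 2006.

[19] J. Nogler, A. Totschnig and V. Vassilevska Williams. Asteroidal triples and friends in (likely necessary) matrix multiplication time. arXiv:2610.22133, 2026.
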